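# Suprema of Combinatorial Processes and a Converse to Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the process $S(t)=\sum_{i=1}^n\phi_{i\Pi(i)}(t)$ on a finite index set. Here $\Pi$ is a uniform random permutation, possibly stratified, and the $\phi_{ij}$ are fixed, or independent with finitely many values. We determine $\mathbb E\max_t(S(t)-\mathbb E S(t))$ up to universal constants. After centering rows and columns, the process splits into a part controlled by chaining and a part controlled by an $L^1$ norm and a weighted union bound over partial permutations.

As a consequence, a random permutation with an arbitrary law satisfies Dümbgen's decoupling inequality if and only if its centered matrix is dominated in convex order by a multiple of the centered uniform permutation matrix. The two optimal constants agree up to a universal factor. For random doubly stochastic matrices this equivalence fails by a factor of order at least $(\log n/\log\log n)^{1/2}$, and so does the literal analogue of the Bernoulli theorem.

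**Keywords:** chaining, convex order, decoupling, majorizing measure, random permutation

## 1 Introduction and statement of results

For sums of independent processes, the expected supremum is known up to universal constants. This was achieved for Gaussian processes by Talagrand (1987) and for Rademacher sums by Bednorz and Latała (2014). Bednorz and Martynek (2022) split empirical and selector processes into a part explained by chaining and a part without cancellation; see also Talagrand (2021). Park and Pham (2024) showed that the latter part is explained by a union bound.

Much less is known for the combinatorial process $S=\sum_i\phi_{i\Pi(i)}$. Dümbgen (1994, 1998) bounded it from above by symmetrization and by decoupling, that is, by comparison with sampling with replacement. Further upper bounds can be found in Polaczyk (2023) and Han (2024), and Zou et al. (2026) treat double sums. The two-sided estimates known to us concern special norms, as in Kwapień and Schütt (1985). This note gives matching bounds for all finite index sets and identifies exactly which random permutations satisfy the decoupling inequality.

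Partition $\{1,\dots,n\}$ into *strata* of size at least two. Let $\Pi$ be uniform among the permutations preserving every stratum. Each pair $(i,j)$ within a stratum carries a random mark $Z_{ij}$ with finitely many values, and the marks and $\Pi$ are independent. The main case is that of one stratum and constant marks.

A *cell* is a triple $e=(i,j,z)$, where $i,j$ lie in the same stratum and $z$ is a possible value of $Z_{ij}$. It has row $i$, column $j$ and weight
$$p_e:=\mathbb P\{Z_{ij}=z\}/m,$$
where $m$ is the size of the stratum. An *array* is a real function on the cells, and sets of cells are identified with their indicators. Write
$$\langle a,x\rangle:=\sum_e a_ex_e,\qquad \|a\|_q:=\Big(\sum_e p_e|a_e|^q\Big)^{1/q},\qquad \|a\|_\infty:=\max_e|a_e|.$$
Let $X$ be the random set $\{(i,\Pi(i),Z_{i\Pi(i)}):1\le i\le n\}$. Its decoupled version $\widetilde X$ is defined in the same way from independent variables $\widetilde\Pi(i)$, each uniform on the stratum of $i$. Both have mean $p$.

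If $\phi_{ij}(t)=a^t(i,j,Z_{ij})$, then $S(t)-\mathbb ES(t)=\langle a^t,X-p\rangle$. So the quantity of interest is
$$\omega(T):=\mathbb E\max_{a\in T}\langle a,X-p\rangle$$
for a finite set $T$ of arrays. Expected norms correspond to $T=-T$.

Call $a$ *centered* if the numbers $p_ea_e$ sum to zero in every row and every column. Any array can be centered by subtracting a function of the row and a function of the column, which does not change $\langle a,X-p\rangle$. Translating $T$ does not change $\omega(T)$. Hence it suffices to consider sets of centered arrays containing $0$.

Example 1 (Rademacher sums). If all strata have size two and the marks are constant, the variables $\langle a,X-p\rangle$ form a general Rademacher process.

Example 2 (Independent summands). If the law of $\phi_{ij}$ does not depend on $j$, then $S$ is a sum of independent processes.

Example 3 (Random regular graphs). With $d$ strata of size $m$ and constant marks, $X$ consists of $d$ independent permutation matrices. The operator norm of their centered sum is the second singular value of a random regular bipartite multigraph, and is at most $d$. For fixed $d$, its decoupled version tends to infinity with $m$, because some columns are hit many times. Thus decoupling can lose an unbounded factor.

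The answer involves two functionals. The first is a version of Talagrand's $\gamma_2+\gamma_1$:
$$\Gamma(T):=\inf\ \max_{a\in T}\ \sum_{k\ge0}\big(2^{k/2}\|\Delta_k(a)\|_2+2^k\|\Delta_k(a)\|_\infty\big).$$
The infimum is over all expansions $a=\sum_{k\ge 0}\Delta_k(a)$ in which $\Delta_k$ takes at most $\exp(2^{k+3})$ values on $T$.

For the second, call a set of cells a *matching* if no two of them share a row or a column. The empty set is allowed. Put $p^G:=\prod_{e\in G}p_e$ and
$$\beta_K(T):=\min\Big\{\sum_G w_GK^{|G|}p^G:\ w_G\ge0,\ \ \langle a,F\rangle\le\sum_{G\subset F}w_G\ \text{ for all } a\in T \text{ and all } F\Big\},$$
where $F$ and $G$ range over matchings. This is the cost of the best weighted union bound over the events $\{G\subset X\}$, when such an event is charged $K^{|G|}p^G$.

Throughout, $C$ denotes positive universal constants that may change from line to line, and all sets of arrays are finite.

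**Theorem 1.** *Let $T$ be a set of centered arrays with $0\in T$, and let $K\ge3$. Then*
$$\frac{\omega(T)}{C}\ \le\ \inf_{T\subset T_1+T_2}\Big(\Gamma(T_1)+\max_{a\in T_2}\|a\|_1+\beta_K(T_2)\Big)\ \le\ CK\,\omega(T).$$

In Example 1 this amounts to the Bernoulli theorem of Bednorz and Latała, which is an ingredient of the proof. The proof also yields a Sudakov minoration and a permutation version of the Park–Pham theorem in its fractional form.

**Corollary 1. (a)** *Let $T$ consist of $N\ge2$ centered arrays, and let $s>0$. Suppose that $\sum_ep_e\min\{(a_e-b_e)^2,s^2\}\ge s^2\log N$ for all distinct $a,b\in T$. Then $\omega(T)\ge s\log (N)/C$.*

**(b)** *If $T$ consists of nonnegative arrays and $K\ge3$, then*
$$\mathbb E\max_{a\in T}\langle a,X\rangle\le\beta_K(T)\le CK\,\mathbb E\max_{a\in T}\langle a,X\rangle .$$

Our second result says that, up to a universal dilation, the uniform permutation is the largest random permutation obeying the decoupling inequality. Call a random matching $F$ *$K$-spread* if $\mathbb P\{G\subset F\}\le K^{|G|}p^G$ for every matching $G$. For a real convex function $\Psi$ of arrays, let $\Psi_{\rm s}(x):=(\Psi(x)+\Psi(-x))/2$.

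**Theorem 2.** *Let $Y$ be a random matching with $n$ cells and an arbitrary law. If one of the following statements holds for some $K\ge1$, then all three hold with $CK$ in place of $K$.*

**(a)** *$\mathbb E\Psi(Y-p)\le\mathbb E\Psi(K(X-p))$ for all convex $\Psi$.*

**(b)** *$\mathbb E\Psi(Y-p)\le\mathbb E\Psi_{\rm s}(K(\widetilde X-p))$ for all convex $\Psi$.*

**(c)** *$\mathbb E\exp(\langle a,Y-p\rangle/K)\le\exp(\|a\|_2^2)$ whenever $\|a\|_\infty\le1$, and $Y$ has a $1$-spread random subset $F$ with $\mathbb E(F\mid Y)\ge Y/K$.*

The second condition in (c) holds whenever $Y$ is $K$-spread, by independent thinning. So a Bernstein inequality and a bound on inclusion probabilities suffice to transfer every convex estimate from $X$ to $Y$. This includes estimates that fail for $\widetilde X$, such as those of Example 3. By Strassen (1965), statement (a) is equivalent to the existence of a coupling with $\mathbb E(X\mid Y)=p+(Y-p)/K$.

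The Bernoulli theorem says that every bound for a Rademacher process combines a Gaussian comparison with a worst-case bound. One might expect likewise that every bound for a combinatorial process combines decoupling with a worst-case bound. This is false.

**Theorem 3.** *Consider one stratum, constant marks and sufficiently large $n$. Put $r_n:=(\log n/\log\log n)^{1/2}$.*

**(a)** *There is a set $T=-T$ of centered arrays with $\omega(T)\le4$ such that, whenever $T\subset T_1+T_2$,*
$$\mathbb E\max_{a\in T_1}|\langle a,\widetilde X-p\rangle|+\max_{a\in T_2}\max_{x}|\langle a,x-p\rangle|\ \ge\ r_n/C,$$
*where $x$ ranges over the permutation matrices.*

**(b)** *There is a random doubly stochastic matrix $Y$ that satisfies statement (b) of Theorem 2 with $K=1$, but violates statement (a) for all $K<r_n/C$.*

Several ideas in the proofs come from earlier work. Lemma 4 and the first two steps of the proof of Theorem 1 follow the scheme of Bednorz and Martynek (2022) and Talagrand (2021, Chapters 9 and 11). Lemma 3 is a Bernoulli theorem for a prescribed law of the index, of the kind proved by Liu and Zadik (2026). The tensorization used there and for Theorem 2 is due to Liu (2025), and van Handel (2025) applied it to convex order. The counting in Lemma 5 adapts the minimal fragments of Park and Pham (2024), as simplified by Bednorz, Martynek and Meller (2022).

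The new ingredients are the one-sided reversal of symmetrization in Lemma 2, the extension of the fragment argument to matchings and signed arrays, and the construction for Theorem 3.

## 2 Proofs

Say that a random array $Z$ has the *Bernstein property* if
$$\mathbb E\exp\langle a,Z\rangle\le\exp(\|a\|_2^2)\qquad\text{whenever }\|a\|_\infty\le1 .$$
The array $\widetilde X-p$ has this property, since its rows are independent and $\exp(x)\le1+x+x^2$ for $|x|\le1$.

Within one stratum, Theorem 2 of Dümbgen (1998) gives
$$\mathbb E\Psi(X-p)\le\mathbb E\Psi_{\rm s}(26(\widetilde X-p))\qquad\text{for all convex }\Psi. \tag{1}$$
Multiplying over strata shows that $(X-p)/26$ has the Bernstein property. For an array $0\le v\le 1$, apply it to $a=-v/52$. With $c_0:=52^{-2}$ we obtain
$$\mathbb E\exp(-\langle v,X\rangle)\le\mathbb E\exp(-2c_0\langle v,X\rangle)\le\exp(-c_0\langle v,p\rangle). \tag{2}$$

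Since $m(m-1)\cdots(m-k+1)\ge(m/3)^k$, the matching $X$ is $3$-spread. Put $h_T(x):=\max_{a\in T}\langle a_+,x\rangle$, where $a_\pm:=\max\{\pm a,0\}$. The constraints defining $\beta_K(T)$ are equivalent to $h_T(F)\le\sum_{G\subset F}w_G$ for all $F$. Linear programming duality therefore gives
$$\beta_K(T)=\max\{\mathbb E\,h_T(F):\ F\text{ is a $K$-spread random matching}\}. \tag{3}$$
Indeed, the dual constraint for $G=\emptyset$ bounds the total mass by one, and any missing mass can be put on $F=\emptyset$.

Let $H$ be a random set of rows, independent of everything else, that contains each row with probability $1/3$ and never contains more than half of a stratum. It exists because $\lfloor m/2\rfloor\ge m/3$ for $m\ge2$. Write $X_I$ for the part of $X$ in the rows $I$. If $I\subset H$ is a random set independent of $X$, then
$$\mathbb E(X\mid I,X_I)=X_I+V\qquad\text{with }0\le V\le2p. \tag{4}$$

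The first lemma is the usual chaining bound.

**Lemma 1.** *If $Z$ has the Bernstein property, then $\mathbb E\max_{a\in T}|\langle a,Z\rangle|\le C\,\Gamma(T)$.*

**Proof.** Let $N_k(a):=2^{k/2}\|a\|_2+2^k\|a\|_\infty$. Applying the Bernstein property to $\pm2^ka/N_k(a)$ gives
$$\mathbb P\{|\langle a,Z\rangle|>uN_k(a)\}\le2\exp(-(u-1)2^k).$$
For $u\ge10$, the sum of these probabilities over all $k$ and all values of $\Delta_k$ is at most $C\exp(-u)$. Now sum the expansion and integrate over $u$. □

Let $\xi$ be a Rademacher vector indexed by the rows. Write $\xi X$ for the array obtained by multiplying row $i$ of $X$ by $\xi_i$.

**Lemma 2.** *Let $T$ consist of centered arrays, and let $A$ be a random element of $T$. Suppose that $X$ is independent of $A$, and also independent of $\xi$. Joint independence is not assumed. Then $\mathbb E\langle A,\xi X\rangle\le12\,\omega(T)$.*

**Proof.** Let $I:=\{i\in H:\xi_i=1\}$ and $J:=\Pi(I)$. Then $I$ is independent of $X$. Since $\mathbb E\langle A,X\rangle=\mathbb E\langle A,p\rangle=0$,
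$$\mathbb E\langle A,X_I\rangle=\tfrac16\,\mathbb E\langle A,X+\xi X\rangle=\tfrac16\,\mathbb E\langle A,\xi X\rangle .$$

Given $(A,X,I)$, we construct two marked permutations $X'$ and $X''$, working independently in each stratum. Consider a stratum of size $m$ with $k\le m/2$ rows in $I$.

- For $X'$, keep $X_I$ and match the remaining rows and columns uniformly, with fresh marks.
- For $X''$, with probability $(m-k)/m$ choose a uniform permutation subject to mapping $I$ into the complement of $J$. Otherwise choose a uniform permutation. Use fresh marks in both cases.

Both have the law of $X$. For $X'$ this is clear. For $X''$, note that $J$ is uniform given $I$, so the law of the permutation is invariant under relabelling columns within strata.

Restrict $I$ and $J$ to the stratum. Average $A$ over the law of the marks, and let $\sigma$ be the sum of the resulting matrix over $I\times J$. As $A$ is centered, the sums over $I\times J^c$, $I^c\times J$ and $I^c\times J^c$ are $-\sigma$, $-\sigma$ and $\sigma$. Hence the stratum contributes $\sigma/(m-k)$ to the conditional mean of $\langle A,X'-X_I\rangle$. Its contribution to the conditional mean of $\langle A,X''\rangle$ is
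$$\frac{m-k}{m}\Big(-\frac{2\sigma}{m-k}+\frac{(m-2k)\sigma}{(m-k)^2}\Big)=-\frac{\sigma}{m-k}.$$
The two contributions cancel, so
$$\mathbb E\langle A,X_I\rangle=\mathbb E\langle A,X'\rangle+\mathbb E\langle A,X''\rangle\le2\,\omega(T).\qquad\Box$$

We use the following combination of the theorem of Bednorz and Latała (2014) with the majorizing measure theorem (Talagrand 2021, Chapter 2). Let $U\subset\mathbb R^n$ be finite, and put $b:=\mathbb E\max_{u\in U}\langle u,\xi\rangle$. Then there are sets $U_k\subset\mathbb R^n$ with $|U_k|\le2^{2^k}$ such that every $u\in U$ can be written as $u'+u''$ with
$$\sum_{k\ge0}2^{k/2}\operatorname{dist}(u',U_k)+\sum_i|u_i''|\le Cb. \tag{5}$$
The distance is Euclidean.

**Lemma 3.** *Let $(u^t)$ be a finite family in $\mathbb R^n$, and let $\mu$ be a probability with rational weights on its index set. Put*
$$\varphi_s(u):=\sum_i\min\{1,u_i^2/s^2\},\qquad f(s):=-\sum_t\mu(t)\log\sum_{t'}\mu(t')\exp(-\varphi_s(u^t-u^{t'})).$$
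*Then there is a coupling of $\tau\sim\mu$ and $\xi$ such that $\int_0^\infty f(s)\,ds\le C\,\mathbb E\langle u^\tau,\xi\rangle$.*

**Proof.** *First step:* We show that $\int_0^\infty f\le Cb$, where $b:=\mathbb E\max_t\langle u^t,\xi\rangle$. By Khintchine's inequality the family has diameter at most $Cb$. Thus we may assume $b>0$. Moreover $f(s)\le Cb^2/s^2$, which settles the range $s\ge b$.

Decompose each $u^t$ as in (5), and put $d_k(t):=\operatorname{dist}((u^t)',U_k)$. For fixed $s$, let $k(t)$ be the least $k$ with $d_k(t)\le2^{k/2}s$. Label $t$ by $k(t)$ together with a point of $U_{k(t)}$ nearest to $(u^t)'$. Since $\sum_k2^{2^k}\exp(-2^{k+1})\le1$, the entropy of the label under $\mu$ is at most $\sum_t\mu(t)2^{k(t)+1}$.

In the definition of $f(s)$, restrict $t'$ to the indices with the same label as $t$. Apply Jensen's inequality, and use $\varphi_s(u+v)\le2\varphi_s(u)+2\varphi_s(v)$ twice. This gives
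$$f(s)\le\sum_t\mu(t)\Big(2^{k(t)+1}+\frac{8d_{k(t)}(t)^2}{s^2}+8\varphi_s((u^t)'')\Big)\le\sum_t\mu(t)\Big(10\cdot2^{k(t)}+8\varphi_s((u^t)'')\Big).$$
Furthermore,
$$2^{k(t)}\le1+\sum_k2^k1\{s<2^{-k/2}d_k(t)\},\qquad\int_0^\infty\varphi_s(u)\,ds=2\sum_i|u_i|.$$
So (5) yields $\int_0^bf\le Cb$.

*Second step:* Let $b_\mu$ be the maximum of $\mathbb E\langle u^\tau,\xi\rangle$ over all couplings, and let $d$ be the number of indices. Choose $N$ such that $N\mu$ has integer weights. Apply the first step to the concatenated vectors $(u^{t_1},\dots,u^{t_N})$, where $(t_1,\dots,t_N)$ is uniform among the sequences with empirical distribution $\mu$.

The expected maximum of this family is at most $Nb_\mu$. Indeed, a uniformly chosen coordinate of a maximizer, together with its block of signs, is a coupling of $\mu$ and $\xi$.

The uniform law on these sequences is bounded by $(N+1)^d\mu^{\otimes N}$. Hence the corresponding function $f_N\ge 0$ satisfies $f_N\ge Nf-d\log(N+1)$. For every $R>0$ it follows that
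$$N\int_0^Rf(s)\,ds-Rd\log(N+1)\le CNb_\mu .$$
Divide by $N$, let $N\to\infty$, and then let $R\to\infty$. □

For a probability $\mu$ on a set $T$ of arrays, define
$$\psi_s(a):=c_0\sum_ep_e\min\{1,a_e^2/s^2\},\qquad f_\mu(a,s):=-\log\sum_{b\in T}\mu(b)\exp(-\psi_s(a-b)),$$
and let $\mathcal I_\mu(a):=\int_0^\infty f_\mu(a,s)\,ds$. Both $\psi_s$ and $f_\mu$ are nonincreasing in $s$. Since $0\le f_\mu(a,s)\le\max_b\psi_s(a-b)$, the quantity $\mathcal I_\mu(a)$ is finite and continuous in $\mu$. It is also convex in $\mu$.

**Lemma 4.** *If $T$ consists of centered arrays, then $\sum_a\mu(a)\mathcal I_\mu(a)\le C\omega(T)$ for every probability $\mu$ on $T$.*

**Proof.** By continuity we may assume that $\mu$ has rational weights. Given $X$, apply Lemma 3 to the vectors $(a_e)_{e\in X}$, $a\in T$, and call the resulting function $f^X$. We obtain a pair $(A,\xi)$ whose conditional marginals do not depend on $X$. Thus Lemma 2 applies and gives
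$$\mathbb E\int_0^\infty f^X(s)\,ds\le C\,\mathbb E\langle A,\xi X\rangle\le C\omega(T).$$
By Jensen's inequality and (2), $\mathbb Ef^X(s)\ge\sum_a\mu(a)f_\mu(a,s)$. □

The next lemma controls positive parts on any spread matching through the signed process on the uniform permutation.

**Lemma 5.** *Let $T$ be any set of arrays. Put $g(x):=\max_{a\in T}\langle a,x\rangle$ and $\lambda:=\max_{a\in T}\|a\|_1$. Then for $K\ge1$,*
$$\beta_K(T)\le CK\big(\mathbb E\,g(X)_++\lambda\big).$$

**Proof.** Let $F$ be $K$-spread, and keep each of its cells independently with probability $1/(24K)$. The result is $(1/24)$-spread. By Jensen's inequality, thinning reduces $\mathbb Eh_T(F)$ by a factor of at most $24K$. In view of (3), it suffices to prove
$$\mathbb Eh_T(F)\le C(\mathbb Eg(X)_++\lambda)\qquad\text{for $(1/24)$-spread }F.$$

Let $W$ be independent of $F$ and obtained by keeping each cell of $X$ independently with probability $1/4$. Adding a compatible cell $e$ to a matching multiplies its probability under $W$ by at least $p_e/3$. So if $G$ and $D$ are disjoint and $G\cup D$ is a matching, then
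$$\mathbb P\{W=G\}\,p^D\le3^{|D|}\,\mathbb P\{W=G\cup D\}. \tag{6}$$

*First step: fragments.* Fix $u>0$, and let $G$ be a matching with $g(G)\le u$. Call $(a,B)$ *admissible for $G$* if
$$a\in T,\qquad B\subset\{e:a_e>0\},\qquad \tfrac12\langle a,B\rangle-\langle a_-,G\rangle>u .$$
Order $B$ by decreasing values of $a$, with a fixed rule for ties. Let $B_k$ consist of its first $k$ cells.

By partial summation, any set $G'$ with $|B_k\cap G'|\ge k/2$ for all $k\le|B|$ satisfies $\langle a_+,G'\rangle\ge\langle a,B\rangle/2$. Since $g(G)\le u$, there is therefore a largest $j\in\{1,\dots,|B|\}$ with $|B_j\cap G|<j/2$. We call $D:=B_j\setminus G$ a *fragment* of $G$. Applying the same observation to $G'=G\cup D$ gives
$$j<2|D|,\qquad\langle a_-,G\cup D\rangle=\langle a_-,G\rangle,\qquad g(G\cup D)>u. \tag{7}$$
A fragment of $G$ is *minimal* if none of its proper subsets is a fragment of $G$.

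*Second step: counting.* Fix a matching $M$ and $d\ge1$. We claim that there are at most $4^d$ sets $D\subset M$ of size $d$ that are minimal fragments of $M\setminus D$.

Fix one such set $D^*$, arising from $(a,B,j)$, and put $G^*:=M\setminus D^*$. Let $D$ be any such set, and put $G:=M\setminus D$. Since
$$\langle a_-,G\rangle\le\langle a_-,M\rangle=\langle a_-,G^*\rangle,$$
the pair $(a,B)$ is admissible for $G$ as well. For $j<k\le|B|$ we have $D^*\subset B_k$, and hence
$$|B_k\cap G|\ge|B_k\cap M|-d=|B_k\cap G^*|\ge k/2 .$$
So the fragment of $G$ produced by $(a,B)$ is contained in $B_j\setminus G$. This set equals $B_j\cap D$, because $B_j\subset M$. Minimality forces $D\subset B_j$. As $j<2d$, the claim follows.

*Third step: conclusion.* Choose $A\in T$, depending only on $F$, with $\langle A_+,F\rangle=h_T(F)$. Let $B$ consist of the cells $e\in F$ with $A_e>0$ whose row and column are both unused by $W$. Put
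$$L:=\tfrac12\langle A,B\rangle-\langle A_-,W\rangle .$$

Suppose that $L>u\ge g(W)$. Then $(A,B)$ is admissible for $W$, so $B$ contains a minimal fragment $D$ of $W$. Moreover, $W\cup D$ is a matching. By spreadness, (6), (7) and the second step,
$$\mathbb P\{L>u\ge g(W)\}\le\sum_{d\ge1}\ \sum_{M:\,g(M)>u}4^d\Big(\frac3{24}\Big)^d\,\mathbb P\{W=M\}=\mathbb P\{g(W)>u\}.$$
Integrating over $u>0$ gives $\mathbb EL\le2\,\mathbb Eg(W)_+$.

On the other hand, the row and column of a given cell are both unused by $W$ with probability at least $1/2$. Therefore $\mathbb EL\ge(\mathbb Eh_T(F)-\lambda)/4$.

Finally, let $I$ be the set of rows in $H$ used by $W$. Then $W=3\,\mathbb E(X_I\mid W)$. By Jensen's inequality and (4),
$$\mathbb Eg(W)_+\le3\,\mathbb Eg(X_I)_+\le3\,\mathbb Eg(X)_++6\lambda.\qquad\Box$$

**Proof of Theorem 1.** If $T\subset T_1+T_2$, then
$$\omega(T)\le\mathbb E\max_{a\in T_1}|\langle a,X-p\rangle|+\max_{a\in T_2}\|a\|_1+\mathbb Eh_{T_2}(X).$$
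So the first inequality follows from Lemma 1 and (3). For the second we may assume that $T\ne\{0\}$.

*First step: approximating nets.* Lemma 4, applied to the uniform law on $\{0,a\}$, gives
$$\int_0^\infty\min\{1,\psi_s(a)\}\,ds\le C\omega(T)\qquad\text{for all } a\in T.$$
In particular $\omega(T)>0$. By the minimax theorem and Lemma 4,
$$\min_\mu\max_a\mathcal I_\mu(a)=\max_\nu\min_\mu\sum_a\nu(a)\mathcal I_\mu(a)\le C\omega(T).$$
Fix a minimizing $\mu$. If $w$ is a sufficiently large universal multiple of $\omega(T)$, then for all $a\in T$,
$$\mathcal I_\mu(a)\le w,\qquad\psi_w(a)\le1,\qquad\int_w^\infty\psi_s(a)\,ds\le w. \tag{8}$$

For $k\ge0$, let $s_k=s_k(a)$ be the least $s\in\{w2^{-j}:0\le j\le2k\}$ with $f_\mu(a,s)\le2^k$. It exists because $f_\mu(a,w)\le1$, and it is nonincreasing in $k$. Either $s_k=w4^{-k}$ or $f_\mu(a,s_k/2)>2^k$. Hence
$$\sum_k2^ks_k\le2w+2\int_0^\infty\sum_k2^k1\{f_\mu(a,s)>2^k\}\,ds\le6w. \tag{9}$$

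The ball $\{b\in T:\psi_{s_k}(a-b)\le2^{k+1}\}$ has $\mu$-measure at least
$$\exp(-2^k)-\exp(-2^{k+1})\ge\tfrac12\exp(-2^k).$$
For $k\ge1$ and each possible value $s$, choose among the arrays with $s_k(a)=s$ a maximal family whose balls are disjoint. This gives maps $\pi_k:T\to T$ with at most $(4k+2)\exp(2^k)\le\exp(2^{k+1})$ values, such that
$$s_k(\pi_ka)=s_k(a),\qquad\psi_{s_k}(a-\pi_ka)\le2^{k+3}. \tag{10}$$
Put $\pi_0a:=0$. By (8), statement (10) also holds for $k=0$.

*Second step: the decomposition.* Let $\Delta_k(a)$ be $\pi_{k+1}a-\pi_ka$ with each entry clipped to $[-2s_k,2s_k]$. Define
$$a':=\sum_{k\ge0}\Delta_k(a),\qquad a'':=a-a',\qquad T_1:=\{a':a\in T\},\qquad T_2:=\{a'':a\in T\}.$$
By (10), $\Delta_k(a)$ is determined by $(\pi_ka,\pi_{k+1}a)$, so it takes at most $\exp(2^{k+3})$ values. Also $\|\Delta_k(a)\|_\infty\le2s_k$. Since $s_{k+1}\le s_k$,
$$\|\Delta_k(a)\|_2^2\le 4c_0^{-1}s_k^2\,\psi_{s_k}(\pi_{k+1}a-\pi_ka)\le C2^ks_k^2 .$$
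Thus (9) gives $\Gamma(T_1)\le Cw$.

To bound $\|a''\|_1$, classify each cell $e$ by the least $l$ with $|a_e-(\pi_la)_e|>s_l$.

- If there is no such $l$, no clipping occurs at $e$, and $a''_e=0$ because $s_k\to0$.
- If $l\ge1$, no clipping occurs for $k\le l-2$. Hence $|a_e''|\le3\sum_{k\ge l-1}s_k$. By (10), the cells with a given $l$ have total weight at most $C2^l$. So all these cells contribute at most $C\sum_k2^ks_k\le Cw$.
- If $l=0$, then $|a_e|>w$, and $|a''_e|\le13|a_e|$ by (9). These cells contribute at most $Cw$, because (8) gives
$$c_0\sum_ep_e|a_e|1\{|a_e|>w\}\le w\psi_w(a)+\int_w^\infty\psi_s(a)\,ds\le2w .$$

Altogether $\|a''\|_1\le Cw$.

*Third step: the union bound.* We have
$$\langle a'',X\rangle=\langle a,X-p\rangle-\langle a',X-p\rangle+\langle a'',p\rangle .$$
Since $0\in T$, Lemma 1 and the second step give $\mathbb E(\max_{a\in T}\langle a'',X\rangle)_+\le Cw$. Lemma 5 now yields $\beta_K(T_2)\le CKw$. □

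**Proof of Corollary 1.** For (a), let $\mu$ be uniform on $T$. For $0<s'\le s$,
$$f_\mu(a,s')\ge-\log\big(N^{-1}+(1-N^{-1})N^{-c_0}\big)\ge\log(N)/C .$$
Now apply Lemma 4. Part (b) follows from (3) and Lemma 5, because $X$ is $3$-spread and $\|a\|_1=\mathbb E\langle a,X\rangle$ for $a\ge0$. □

**Proof of Theorem 2.** *(a) implies (b).* Let $\widetilde Z_r$ be the part of $\widetilde X-p$ in stratum $r$, and let $\varepsilon_r$ be independent random signs. Apply (1) to one stratum at a time. Then separate the strata with positive and negative signs, and use Jensen's inequality. This gives
$$\mathbb E\Psi(X-p)\le\mathbb E\Psi\Big(26\sum_r\varepsilon_r\widetilde Z_r\Big)\le\mathbb E\Psi_{\rm s}(52(\widetilde X-p)).$$
Hence (b) holds with $52K$.

*(b) implies (c).* The exponential bound follows from the Bernstein property of $\widetilde X-p$. By Strassen's (1965) martingale characterization of convex order, there is a coupling with
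$$Y-p=K\,\mathbb E\big(\varepsilon(\widetilde X-p)\mid Y\big),$$
where $\varepsilon$ is a random sign. For $e\in Y$ this implies $1-p_e\le K(\mathbb E(\widetilde X_e\mid Y)+p_e)$. If in addition $p_e\le1/(4K)$, then $\mathbb E(\widetilde X_e\mid Y)\ge1/(2K)$.

Define $F\subset Y$ as follows. A cell with $p_e\le1/(4K)$ is kept if it belongs to $\widetilde X$. Every other cell is kept independently with probability $1/(4K)$. Then $F$ is $1$-spread, and $\mathbb E(F\mid Y)\ge Y/(4K)$.

*(c) implies (a).* We first show that every set $T$ of arrays satisfies
$$\mathbb E\max_{a\in T}\langle a,Y-p\rangle\le CK\,\omega(T). \tag{11}$$
The exponential bound forces $\mathbb EY=p$, and $Y$ has one cell in each row and column. So we may translate and center $T$, and assume that Theorem 1 applies to it.

Let $T\subset T_1+T_2$. By Jensen's inequality and (3),
$$\mathbb Eh_{T_2}(Y)\le K\,\mathbb Eh_{T_2}(F)\le K\beta_3(T_2).$$
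Together with Lemma 1, this bounds the left side of (11) by
$$CK\,\Gamma(T_1)+\max_{a\in T_2}\|a\|_1+K\beta_3(T_2).$$
Theorem 1 now gives (11).

As $X$ and $Y$ take finitely many values, it suffices to prove (a) for $\Psi(x)=\max_{t\le d}(\langle a^t,x\rangle+c_t)$. For an empirical distribution $\nu$ of sequences $(t_1,\dots,t_N)$, put $c_\nu:=N\sum_t\nu(t)c_t$ and
$$M_\nu(x_1,\dots,x_N):=\max\sum_{l=1}^N\langle a^{t_l},x_l\rangle,$$
where the maximum is over the sequences with empirical distribution $\nu$. Then
$$\sum_l\Psi(x_l)=\max_\nu\big(M_\nu(x_1,\dots,x_N)+c_\nu\big).$$

Take independent copies $X_l$ of $X$ and $Y_l$ of $Y$. Their concatenations fit our setting, with $N$ times as many strata, and (c) holds with the same $K$. So (11) applies to each $M_\nu$. There are at most $(N+1)^d$ choices of $\nu$. The bounded differences inequality therefore gives
$$\begin{aligned}
N\,\mathbb E\Psi(Y-p)&\le\max_\nu\Big(\mathbb EM_\nu\big((Y_l-p)_l\big)+c_\nu\Big)+O\big(\sqrt{N\log N}\big)\\
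&\le\max_\nu\Big(\mathbb EM_\nu\big((CK(X_l-p))_l\big)+c_\nu\Big)+o(N)\\
&\le N\,\mathbb E\Psi(CK(X-p))+o(N).
\end{aligned}$$
Divide by $N$ and let $N\to\infty$. □

**Proof of Theorem 3.** Choose a prime $\ell\in[r_n/4,r_n/2]$, and put
$$q:=\lfloor(n/\ell^2)^{1/\ell}\rfloor,\qquad R:=\lfloor(n/q^\ell)^\ell/4\rfloor .$$
For large $n$ we have $\ell^2\le n/q^\ell\le2\ell^2$. Moreover $\log(\ell R)\le3\ell\log\ell$, while $\log q\sim\ell^{-1}\log n$. Hence
$$\ell R\le q,\qquad 1/8\le Rq^{\ell^2}n^{-\ell}\le1/4. \tag{12}$$

*First step: the arrays.* Consider the $\ell^2$ nonvertical lines in the plane $\mathbb F_\ell^2$. The lines of a given slope partition the plane, and two lines of different slopes meet in exactly one point.

Label $\ell^2q^\ell$ of the rows by pairs $(\Lambda,y)$, where $\Lambda$ is such a line and $y:\Lambda\to\{1,\dots,q\}$. Label $\ell R$ of the columns by pairs $(u,r)$, where $u$ is a slope and $1\le r\le R$. For $t=(r,z)$ with $z:\mathbb F_\ell^2\to\{1,\dots,q\}$, define the *star*
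$$\mathcal S(u,t):=\big\{\big((\Lambda,z|_\Lambda),(u,r)\big):\ \Lambda\text{ has slope }u\big\}.$$
It consists of $\ell$ cells in one column, and for fixed $u$ it determines $t$. Let $a^t$ be the indicator of $\bigcup_u\mathcal S(u,t)$. Let $T$ consist of the centered versions of all the arrays $\pm a^t$.

Always $\langle a^t,X\rangle\le\ell$. Suppose that $\langle a^t,X\rangle\ge2$ for some $t$. Then $X$ contains two cells with the same $r$, belonging to lines of different slopes, whose row labels agree at the common point of the lines. This has probability at most
$$\frac{R\,\ell^4q^{2\ell-1}}{n(n-1)}\le\frac{2R}q\le\frac2\ell .$$
Thus $\mathbb E\max_t\langle a^t,X\rangle\le3$. As $\langle a^t,p\rangle=\ell^2/n\le1$, we get $\omega(T)\le4$.

*Second step: a random index.* Let $U$ be a uniform slope, independent of $\widetilde X$. Put $\tau:=t$ if $t$ is the only index with $\mathcal S(U,t)\subset\widetilde X$. Put $\tau:=*$ if there is no such index or more than one.

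Condition on $U=u$ and $\mathcal S(u,t)\subset\widetilde X$. The rows outside this star remain independent and uniform. By (12), a star of slope $u$ occurs in another column with probability at most $1/4$. A second star occurs in the same column with probability at most $\ell q^\ell/n\le1/\ell$.

So $\tau=t$ has conditional probability $\rho\ge1/2$, and by symmetry $\rho$ does not depend on $(u,t)$. It follows that $U$ is uniform given $\tau=t$, and that $1/16\le\mathbb P\{\tau\ne*\}\le1/4$. Consequently
$$a^t/\ell\le\mathbb E(\widetilde X\mid\tau=t)\le a^t/\ell+2p,\qquad\mathbb E(\widetilde X\mid\tau=*)\le2p. \tag{13}$$
In particular, all column sums of $\mathbb E(\widetilde X\mid\tau)$ are at most $3$.

*Third step: the matrix $Y$.* Let $\widehat X$ be obtained by replacing each entry of $\widetilde X$ by the average of its column. This is the conditional expectation of $\widetilde X$ given its column sums. Define
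$$Y:=p+\tfrac13\,\mathbb E(\widetilde X-\widehat X\mid\tau).$$
The rows and columns of $\widetilde X-\widehat X$ sum to zero, and $\mathbb E(\widehat X\mid\tau)\le3p$. So $Y$ is doubly stochastic. By Jensen's inequality, for every convex $\Psi$,
$$\mathbb E\Psi(Y-p)\le\tfrac12\mathbb E\Psi\big(\tfrac23(\widetilde X-p)\big)+\tfrac12\mathbb E\Psi\big(-\tfrac23(\widehat X-p)\big)\le\mathbb E\Psi_{\rm s}(\widetilde X-p). \tag{14}$$
On the event $\tau=t$, (13) gives $\langle a^t,Y-p\rangle\ge(\ell-3\ell^2/n)/3$. Hence, for large $n$,
$$\mathbb E\max_{a\in T}\langle a,Y-p\rangle\ge\ell/50. \tag{15}$$
Since $\omega(T)\le4$, inequalities (14) and (15) prove (b).

For (a), let $T\subset T_1+T_2$. Bound the contribution of $T_1$ to (15) by means of (14). Bound the contribution of $T_2$ by writing $Y$ as a convex combination of permutation matrices, using Birkhoff's theorem. This shows that the expression in (a) is at least $\ell/50$. □
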